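# A Nearly Linear Basis Update for Asymptotic Linear Programs of Any Degree and Index

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear program with $m$ rows and $n$ columns whose data are polynomials of degree at most $d\ge1$ in an arbitrarily large parameter. We show that a factorization of the basis can be updated with $\tilde O(m^2d)$ arithmetic operations, where $\tilde O$ omits logarithmic factors. A complete simplex iteration, with exact pricing of every column, takes $\tilde O(mnd)$ operations, which is nearly linear in the size of the dense input. For integer coefficients of $\ell$ bits, it takes $\tilde O(m^2nd\ell)$ bit operations. These bounds are deterministic, hold in the worst case after initialization, and require only that the bases be nonsingular. For $d=1$, a product form of the factorization can be updated with $O(m^2)$ operations, whatever the index and rank. Lamond obtained this last bound for bases of index 1 whose leading coefficient has nearly full rank.

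## 1. INTRODUCTION

Jeroslow [13] solved the *asymptotic linear programming* problem by running the simplex method over the ordered field of rational functions. Hordijk, Dekker, and Kallenberg [11] applied his method to Markov decision chains. With $m$ rows, $n$ columns, and data of degree $d\ge1$, the entries of the tableau have degree up to $md$. Updating the basis inverse therefore takes $\tilde O(m^3d)$ arithmetic operations, and updating the tableau takes $\tilde O(m^2nd)$. Each bound is $m$ times the size of the corresponding data.

For $d=1$, Lamond [15] worked instead with a series expansion of the inverse, and Huang [12] obtained a factorization for this purpose in $O(m^3)$ operations. Lamond [16] then showed how to update his factorization of $B_0+tB_1$ in $O(m^2)$ operations, provided that every basis has index 1 and that $m-\operatorname{rank}B_1$ is bounded. Even under these hypotheses, his worst-case bound for pricing a single column is $O(m^3)$. Filar, Altman, and Avrachenkov [8] update Laurent expansions without restricting the index, at a cost that grows with the order of the pole and the number of terms needed. For general $d$, one can also solve each linear system afresh in $\tilde O(m^\omega d)$ operations [18], where $\omega$ is an exponent for matrix multiplication.

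The closest work outside linear programming concerns the Frobenius form of a constant $m\times m$ matrix. Frandsen and Sankowski [9] update it after a rank-one change in $\tilde O(km^2)$ operations, where $k$ is the number of invariant factors. For $k=1$, Karczmarz and Sankowski [14] also maintain the similarity transformation explicitly. Again for $k=1$, van den Brand, Karczmarz, and Patel [2] show that the change in this transformation is structured, and they process a change of one entry in $O(m^{1.58})$ operations. These algorithms are randomized. Applied to a linearization of order $md$, their bounds are superlinear in $d$, and a simplex basis need not have $k=1$.

In this paper we remove the restrictions of [16] on index, rank, and degree. We update the basis in $\tilde O(m^2d)$ operations and perform a whole iteration, under Dantzig's or Bland's rule, in $\tilde O(mnd)$ operations. For $d=1$ the update can be done in $O(m^2)$ operations with no logarithmic factor, using a product form and Strassen's matrix multiplication. The saving of a factor $m$ over the polynomial tableau persists when bit operations are counted, and when there is any fixed number of parameters. All these bounds are deterministic worst-case bounds, valid after initialization. For data with $Z$ nonzero coefficients we also give a Monte Carlo iteration, under Bland's rule, that takes $\tilde O(m^2d+n+Z)$ operations.

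The question behind [16] was whether an asymptotic simplex iteration can be made about as cheap as an ordinary one. For every fixed degree, our bounds match those of the ordinary tableau method up to logarithmic factors, in both arithmetic and bit operations. We do not remove the logarithms from the complete iteration. Arithmetic is exact throughout, and we make no claim about rounding errors or the number of iterations.

Section 2 defines the problem, and Section 3 describes the factorization. Section 4 discusses perturbed Markov decision chains. The update is derived in Section 5. Section 6 treats bases that become singular under specialization, which is needed for integer data and for several parameters. The main results are Theorems 5.5, 5.6, 5.7, and 6.2.

## 2. DEFINITION OF THE PROBLEM AND OF ITS COST

We count the objective as the first equation, with a free variable $x_1$ that always occupies the first position of the basis. The problem is

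$$
\text{maximize }x_1\quad\text{subject to}\quad A(t)x=b(t),\qquad x_2,\dots,x_n\ge0. \tag{1}
$$

Here $A(t)$ is an $m\times n$ real polynomial matrix of rank $m$ with first column $e_1$, and $b(t)$ is a polynomial column. Rational data are first cleared of denominators. We seek a basis that is optimal for all sufficiently large $t$. Accordingly, the sign of a polynomial is that of its leading coefficient.

Let $d_i\ge0$ bound the degrees in row $i$ of $(A\ \ b)$, and put

$$
N=\sum_{i=1}^m(d_i+1).
$$

Thus $A$ has $nN$ coefficients, and $N\le m(d+1)$ if all $d_i\le d$. A polynomial column $a$ is *admissible* if $\deg a_i\le d_i$ for all $i$. We write $[a]$ for the constant vector of its $N$ coefficients. A matrix is admissible if its columns are.

For a basis matrix $B(t)$, define

$$
\Delta=\det B,\qquad T=\operatorname{adj}(B)\,(A\ \ b). \tag{2}
$$

By Cramer's rule, $\Delta$ and the entries of $T$ are determinants of admissible matrices, so their degrees are less than $N$. The reduced price of $x_j$, $j\ge2$, is $-T_{1j}/\Delta$.

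An *iteration* selects the entering variable by Dantzig's or Bland's rule, performs the ratio test, and updates the basis. The two selections use only $\Delta$, the first row of $T$, and two columns of $T$. Given these, the first selection takes $O(n)$ polynomial multiplications and the second takes $O(m)$.

The algebra below is valid over any field $K$ of characteristic zero or greater than $2N$. An operation is an arithmetic operation or a test in $K$. Let $\mu(e)=e\log e\log\log e$, with every logarithm taken to be at least 1. For polynomials of degree $O(e)$, multiplication and division take $O(\mu(e))$ operations. The extended gcd and evaluation at $O(e)$ points take $O(\mu(e)\log e)$ operations [4, 10]. The shift $p(t)\mapsto p(t+\theta)$ takes $O(\mu(e))$ operations in degree $e\le N$ [1].

A linear map between spaces of dimension $O(N)$ is called *fast* if we have a linear straight-line program of length $O(\mu(N))$ for it. Multiplication by a fixed polynomial is an example, as are the quotient and remainder on division by a fixed polynomial. By the transposition principle [3, Chapter 13], reversing the program of a fast map gives a program of length $O(\mu(N))$ for its transpose. Hence fast maps can be applied to rows as well as to columns.

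## 3. FACTORIZATION OF A POLYNOMIAL BASIS

We begin with a companion-type linearization. Let $B$ be an admissible $m\times m$ matrix. Consider the pairs $(x,y)$ in which $x\in K^m$ and $y$ is a polynomial column with $\deg y_i<d_i$. They form a space of dimension $N$. Define an $N\times N$ pencil by

$$
L_B(t)(x,y)=[Bx]+t[y]-[ty]. \tag{3}
$$

**LEMMA 3.1.** *We have $\det L_B=\pm\det B$. If $B$ is nonsingular and $a$ is admissible, then $B^{-1}a=(I\ \ 0)L_B^{-1}[a]$.*

*Proof.* Let $\Lambda(t)$ be the $m\times N$ matrix with $\Lambda[a]=a$ for all admissible $a$. Then $\Lambda L_B=(B\ \ 0)$. Replace the $m$ rows of $L_B$ that correspond to constant coefficients by the rows of $\Lambda L_B$. This row operation has determinant 1. After reordering, the result is block triangular. One diagonal block is $B$, and the other is triangular with diagonal entries $-1$. This proves the first claim. The second follows from $\Lambda=(B\ \ 0)L_B^{-1}$. ∎

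Let $R=K[s]$. A *chain* is a list $f=(f_1,\dots,f_k)$ of monic polynomials with $f_1\mid f_2\mid\cdots\mid f_k$. Members equal to 1 are discarded, and the *size* of the chain is $\sum\deg f_i$. Put

$$
M_f=R/(f_1)\oplus\cdots\oplus R/(f_k),
$$

with the coefficients of the remainders as coordinates. Multiplication by $s$ is represented by a block diagonal matrix $F$ of companion matrices, the *Frobenius matrix* of $f$. For $r\in R$ and $x\in M_f$ we write $rx$ for $r(F)x$.

A *factorization* of $B$ is an identity

$$
U\,L_B(t)\,V=I-(t-\tau)F, \tag{4}
$$

where $\tau\in K$, the matrices $U$ and $V$ are constant and nonsingular, and $F$ is the Frobenius matrix of a chain $f$ of size $N$.

The matrices $U$ and $V$ have $N^2$ entries, too many for a bound linear in $d$. We store only the *compact form* of (4). It consists of $\tau$, $f$, the scalar $\Delta(\tau)$, and the matrices

$$
C=(I\ \ 0)V,\qquad G=(G_1\ \cdots\ G_m),\quad G_i=U[(t-\tau)^{d_i}e_i]. \tag{5}
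$$

These are $O(mN)$ numbers. The compact form is a relative of Storjohann's outer product adjoint formula [19], which represents the inverse of a fixed polynomial matrix.

To compute with it, define a symmetric bilinear form on $M_f$ by

$$
\langle x,y\rangle=\sum_i\operatorname{res}(x_iy_i/f_i),
$$

where res is the coefficient of $s^{-1}$ in the expansion at infinity. It satisfies $\langle sx,y\rangle=\langle x,sy\rangle$. Let $H$ be its Gram matrix.

**LEMMA 3.2.** *For a chain of size $O(N)$, the matrix $H$ is nonsingular. The following maps are fast, and their programs can be prepared in $O(\mu(N))$ operations:*

(a) *the product $rx$, with $\deg r=O(N)$, as a function of either factor when the other is fixed;*

(b) *$H$ and $H^{-1}$;*

(c) *$x\mapsto f_k(s)\,w(sI-F)^{-1}x$, for a fixed row $w$.*

*Proof.* For (a), reduce $r$ modulo $f_k$, reduce the remainder modulo $f_{k-1}$, and so on. Then multiply in each component. The cost is $O(\mu(N)+\sum\mu(\deg f_i))=O(\mu(N))$.

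For (b), let $e=\deg f_i$. With its columns reversed, the $i$th block of $H$ is the matrix of multiplication by $1/(z^ef_i(1/z))$ modulo $z^e$.

For (c), let $v=H^{-1}w^{\mathsf T}$. Then

$$
w(sI-F)^{-1}x=\sum_{j\ge0}\langle v,s^jx\rangle s^{-j-1},
$$

which is the strictly proper part of $\sum v_ix_i/f_i$. This part equals $P_k/f_k$, where

$$
P_1=v_1x_1\bmod f_1,\qquad P_i=\bigl((f_i/f_{i-1})P_{i-1}+v_ix_i\bigr)\bmod f_i.
$$

Step $i$ costs $O(\mu(\deg f_i))$. ∎

**LEMMA 3.3.** *Suppose the compact form is given, and let $a$ be admissible.*

(a) *The vector $U[a]$ can be computed in $O(m\mu(N))$ operations, and in $O(\mu(N))$ if $a$ has only one nonzero entry.*

(b) *The polynomial $\Delta$ can be computed in $O(\mu(N)\log N)$ operations.*

(c) *For a constant row $v$, the polynomial $v\operatorname{adj}(B)a$ can be computed from $\Delta$, $vC$, and $U[a]$ in $O(\mu(N))$ operations.*

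*Proof.* Put $z=t-\tau$. If $\deg y_i<d_i$ for all $i$, then $L_B(0,y)=z[y]-[zy]$. With $y'=V^{-1}(0,y)$, Equation (4) gives

$$
zU[y]-U[zy]=y'-zFy'.
$$

Comparing coefficients yields $U[y]=FU[zy]$. Therefore $U[z^je_i]=F^{d_i-j}G_i$ for $0\le j\le d_i$, and

$$
U[a]=\sum_i\tilde a_i(F)G_i,\qquad \tilde a_i(s)=s^{d_i}a_i(\tau+1/s).
$$

Part (a) now follows from Lemma 3.2(a).

By Lemma 3.1,

$$
\Delta(t)=\Delta(\tau)\det(I-zF)=\Delta(\tau)\prod_i z^{\deg f_i}f_i(1/z).
$$

A product tree and a shift give (b).

For (c), let $e=\deg f_k$ and compute $P=f_k\,vC(sI-F)^{-1}U[a]$ by Lemma 3.2(c). By Lemma 3.1,

$$
vB^{-1}a=vC(I-zF)^{-1}U[a]=\frac{z^{e-1}P(1/z)}{z^ef_k(1/z)}. \tag{6}
$$

Shift the numerator and denominator to the variable $t$, multiply by $\Delta$, and divide exactly. ∎

A compact form for $B=I$ is immediate. Changing the signs of the last $N-m$ columns of $L_I$ and reordering gives $I-tF$, where $F[t^{j+1}e_i]=[t^je_i]$ and $F[e_i]=0$. Up to a permutation, $F$ is the Frobenius matrix of the polynomials $s^{d_i+1}$, sorted by degree.

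## 4. SPECIAL CASE: PERTURBED MARKOV DECISION CHAINS

Suppose that action $a$ in state $i$ earns $r_{ia}$ and leads to state $j$ with probability $p_{iaj}(\varepsilon)$, a polynomial of degree at most $d$ in a small parameter $\varepsilon>0$. At interest rate $\rho>0$, an optimal policy is given by an optimal basis of

$$
\max\sum_{i,a}r_{ia}x_{ia},\qquad \sum_{i,a}\bigl((1+\rho)\delta_{ij}-p_{iaj}(\varepsilon)\bigr)x_{ia}=1\ \text{ for all }j,\qquad x\ge0.
$$

Take $\rho=\varepsilon^l$ with $1\le l\le d$, put $t=1/\varepsilon$, and multiply the constraints by $t^d$. This gives a problem of the form (1), with $m-1$ states and $n-1$ state-action pairs. Constant probabilities and $l=d=1$ give the Blackwell optimality problem of [11, 16].

Both hypotheses of [16] can fail for simple chains. In the unperturbed problem, the rank deficiency of $I-P$ is the number of recurrent classes of the policy. When that number is proportional to $m$, the operation count in [16] is cubic.

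A perturbation can also raise the index. Take $k$ transient states in a line. With probability $\varepsilon$ the chain advances one step, leaving the line after state $k$, and otherwise it returns to state 1. Starting there, the expected number of visits to state 1 is $\varepsilon^{-k}$. The pencil $t(I-P(1/t))$, which governs the total reward, thus has the entry $t^{k-1}$ in its inverse. Its index is $k$.

Neither phenomenon affects the bounds below. Theorem 6.3 also allows $\rho$ to be a separate parameter, infinitely smaller than $\varepsilon$. This corresponds to a policy that is Blackwell optimal for every sufficiently small $\varepsilon$.

## 5. RANK-ONE UPDATE OF THE COMPACT FORM

We consider modifications

$$
\hat B=B+a(t)v, \tag{7}
$$

where $a$ is admissible and $v$ is a constant row. A column exchange is the case in which $v$ is a unit vector. When all $d_i=1$, these are exactly the modifications treated in [16].

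The update will reduce to restoring the Frobenius form of $F$ plus a matrix of rank one, by a fast similarity. Three lemmas accomplish this. The first is a standard device of linear algebra over residue rings (compare [20]).

**LEMMA 5.1.** *Let $f$ be a monic polynomial of degree $e\ge1$, and let $p,q$ have degree $O(e)$. In $O(\mu(e)\log e)$ operations one can find $c$ with $\gcd(p+cq,f)=\gcd(p,q,f)$, and a unit $\nu$ modulo $f$ with $\nu p\equiv\gcd(p,f)\pmod f$.*

*Proof.* Divide $p,q,f$ by their gcd to obtain $p',q',f'$. Let $c=f'/\gcd(f',(p')^e)$, computing the power modulo $f'$ by repeated squaring. An irreducible factor of $f'$ that divides $p'$ divides neither $c$ nor $q'$. One that does not divide $p'$ divides $c$. In neither case does it divide $p'+cq'$, which proves the first claim.

Next let $h=\gcd(p,f)=bp+b'f$. Then $\gcd(b,f/h)=1$. By the first claim we can find $\nu=b+cf/h$ coprime to $f$. It satisfies $\nu p\equiv h\pmod f$. ∎

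The *order* of $u\in M_f$ is the monic polynomial $\varphi$ of least degree with $\varphi u=0$. Thus $\dim Ru=\deg\varphi$. The next lemma computes the quotient $M_f/Ru$. The normal form of $u$ used in its proof corresponds to the classical description of automorphism orbits in finite abelian groups (see [6]). The point here is that it can be reached by operations on neighboring components only.

**LEMMA 5.2.** *Let $f$ be a chain of size $O(N)$, and let $u\in M_f$. In $O(\mu(N)\log N)$ operations one can compute the order $\varphi$ of $u$, a chain $g$, and fast maps*

$$
\pi:M_f\to M_g,\qquad \sigma:M_g\to M_f,\qquad \lambda:M_f\to R/(f_k),
$$

*such that $\pi$ and $\lambda$ are $R$-linear, $\ker\pi=Ru$, $\pi\sigma=I$, and $\lambda(u)=f_k/\varphi$.*

*Proof.* The substitutions

$$
x_i\leftarrow x_i+c\,(f_i/f_{i-1})x_{i-1},\qquad x_{i-1}\leftarrow x_{i-1}+c\,x_i
$$

are well-defined $R$-automorphisms of $M_f$. Each of them, and its inverse, costs $O(\mu(\deg f_i))$. We apply such substitutions to $u$, always writing $h_i=\gcd(u_i,f_i)$ for its current components.

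First apply the left substitution for $i=2,\dots,k$, with $c$ given by Lemma 5.1. The new $h_i$ is the gcd of the old $h_i$ and $(f_i/f_{i-1})h_{i-1}$. After this sweep,

$$
h_i\mid(f_i/f_{i-1})h_{i-1}\qquad(2\le i\le k). \tag{8}
$$

Next apply the right substitution for $i=k,\dots,2$, again using Lemma 5.1. The resulting gcds are $h'_k=h_k$ and $h'_{i-1}=\gcd(h_{i-1},h'_i)$, so that $h'_{i-1}\mid h'_i$. They still satisfy (8). Indeed, $h'_i$ divides $h_i$, hence it divides $(f_i/f_{i-1})h_{i-1}$, and it also divides $(f_i/f_{i-1})h'_i$.

Drop the primes, and multiply each component by the unit from Lemma 5.1. The composition of all these steps is an automorphism $\alpha$ with

$$
\alpha(u)=(h_1,\dots,h_k).
$$

Summing the costs over $i$ shows that $\alpha$ and $\alpha^{-1}$ are fast and are found within the stated bound.

Put $\varphi_i=f_i/h_i$ and $\varphi_0=1$. Condition (8) says that $\varphi_{i-1}\mid\varphi_i$. Hence $\varphi=\varphi_k$, and we may take the last component of $\alpha$ as $\lambda$.

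Define $g_i=h_i\varphi_{i-1}$. Then $g_i\mid f_i$ for all $i$, and $g_i=(h_i/h_{i-1})f_{i-1}$ for $i\ge2$. Thus $g$ is a chain, and the formulas

$$
\pi_0(x)_1=x_1\bmod g_1,\qquad \pi_0(x)_i=\bigl(x_i-(h_i/h_{i-1})x_{i-1}\bigr)\bmod g_i
$$

define an $R$-linear map $M_f\to M_g$. The recurrence

$$
x_1=y_1,\qquad x_i=y_i+(h_i/h_{i-1})x_{i-1},
$$

applied to remainders, defines a $K$-linear right inverse $\sigma_0$. Both maps are fast.

The kernel of $\pi_0$ contains $\alpha(u)$. Since $\pi_0$ is onto, this kernel has dimension

$$
\sum_i(\deg f_i-\deg g_i)=\sum_i(\deg\varphi_i-\deg\varphi_{i-1})=\deg\varphi.
$$

It therefore equals $R\alpha(u)$. Take $\pi=\pi_0\alpha$ and $\sigma=\alpha^{-1}\sigma_0$. ∎

The next lemma uses Lemma 5.2 twice, the first time in dual form. When the old and new matrices each have a single invariant factor, a structured similarity was obtained, with randomization, in [2].

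**LEMMA 5.3.** *Let $F$ be the Frobenius matrix of a chain of size $N$, let $u$ be a column, and let $w$ be a row. In $O(\mu(N)\log N)$ operations one can compute a chain with Frobenius matrix $\hat F$, and fast maps $\Phi$ and $\Phi^{-1}$, such that*

$$
\Phi(F+uw)\Phi^{-1}=\hat F.
$$

*Proof.* We may assume $w\ne0$. Put $\psi(x)=w(sI-F)^{-1}x$. Then

$$
\psi(Fx)=s\psi(x)-wx, \tag{9}
$$

so $\psi(rx)$ is the strictly proper part of $r\psi(x)$ for every $r\in R$.

Apply Lemma 5.2 to $v=H^{-1}w^{\mathsf T}$, obtaining $\varphi,g,\pi,\sigma,\lambda$. Let $e=\deg\varphi\ge1$. Denote by a star the adjoint with respect to the forms $\langle\cdot,\cdot\rangle$. The adjoints are fast, by Lemma 3.2(b) and transposition. The map $\pi^*$ is $R$-linear, $\sigma^*\pi^*=I$, and

$$
\operatorname{im}\pi^*=(Rv)^\perp=\ker\psi.
$$

Hence $\sigma^*$ restricts to an $R$-isomorphism from $\ker\psi$ onto $M_g$, with inverse $\pi^*$.

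Let $x_0=\lambda^*(1)$. For every $j\ge0$,

$$
\langle s^jv,x_0\rangle=\langle s^j\lambda(v),1\rangle=\operatorname{res}(s^j/\varphi),
$$

so $\psi(x_0)=1/\varphi$. Since $\varphi v=0$, we have $\psi(\varphi x)=0$ for all $x$. Therefore $r_x=\varphi\psi(x)$ is a polynomial of degree less than $e$, and $x-r_xx_0\in\ker\psi$. It follows that

$$
\Theta(x)=\bigl(\sigma^*(x-r_xx_0),\ r_x\bigr)
$$

is a $K$-linear bijection from $K^N$ onto

$$
W=\{(y,r)\in M_g\oplus R:\deg r<e\},
$$

with inverse $(y,r)\mapsto\pi^*y+rx_0$. Both directions are fast by Lemma 3.2.

Equation (9) gives $r_{Fx}=sr_x-(wx)\varphi$, and hence

$$
Fx-r_{Fx}x_0=s(x-r_xx_0)+(wx)\varphi x_0.
$$

Both terms on the right lie in $\ker\psi$. Consequently, in the module $M_g\oplus R$,

$$
\Theta\bigl((F+uw)x\bigr)=s\Theta(x)-(wx)\eta,\qquad \eta=\bigl(-\sigma^*(\varphi x_0),\varphi\bigr)-\Theta(u). \tag{10}
$$

Write $\eta=(y_0,\chi)$. The polynomial $\chi=\varphi-r_u$ is monic of degree $e$, so $M_g\oplus R=W\oplus R\eta$ as vector spaces. The projection onto $W$ is

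$$
\Pi(y,r)=(y-qy_0,\ r-q\chi),
$$

where $q$ is the quotient of $r$ by $\chi$. It is fast for $\deg r=O(N)$. By (10), $\Theta$ induces a bijection from $K^N$ onto

$$
Q=(M_g\oplus R)/R\eta
$$

that carries $F+uw$ to multiplication by $s$.

Let $\gamma$ be the last member of $g$, or 1 if $g$ is empty. Then $\gamma\eta=(0,\gamma\chi)$. Thus $Q=M_{g'}/R\eta$, where $g'$ is $g$ followed by $\gamma\chi$. This is a chain of size $N+\deg\gamma\le2N$.

Apply Lemma 5.2 to $\eta\in M_{g'}$, obtaining a chain $\hat f$ and maps $\pi',\sigma'$. The map $\pi'$ induces an $R$-isomorphism $Q\to M_{\hat f}$, and $\sigma'$ supplies representatives for its inverse. The required maps are $\Phi=\pi'\Theta$ and $\Phi^{-1}=\Theta^{-1}\Pi\sigma'$. ∎

The new basis may be singular at the particular point $\tau$. The following lemma lets us move that point.

**LEMMA 5.4.** *Let $F$ be as in Lemma 5.3, with $\theta\ne0$ and $I-\theta F$ nonsingular. In $O(\mu(N)\log N)$ operations one can compute a chain with Frobenius matrix $F'$, and fast maps $(I-\theta F)^{-1}$, $\Psi$, and $\Psi^{-1}$, such that*

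$$
\Psi(I-\theta F)^{-1}\bigl(I-(t-\tau)F\bigr)\Psi^{-1}=I-(t-\tau-\theta)F'.
$$

*Proof.* The map $(I-\theta F)^{-1}$ is multiplication by the inverse of $1-\theta s$ modulo $f_k$, so it is fast. On a component with $e=\deg f_i$, define

$$
\Psi x=(1+\theta s)^{e-1}x\Bigl(\frac{s}{1+\theta s}\Bigr),\qquad f'_i=\frac{(1+\theta s)^e}{\theta^ef_i(1/\theta)}\,f_i\Bigl(\frac{s}{1+\theta s}\Bigr).
$$

The constant $\theta^ef_i(1/\theta)$ is nonzero by hypothesis, and $f'_i$ is monic of degree $e$. This transformation of the $f_i$ is multiplicative, so the $f'_i$ form a chain. On reversed coefficient lists, $\Psi$ is the shift by $\theta$. Hence $\Psi$ is invertible, and both $\Psi$ and $\Psi^{-1}$ are fast.

In this component, $Fx=sx-cf_i$ for a scalar $c$. Substitution gives

$$
(1+\theta s)\Psi(Fx)\equiv s\Psi x\pmod{f'_i}.
$$

Thus $\Psi F=F'\Psi(I-\theta F)$. The claim follows because $I-(t-\tau)F=(I-\theta F)-(t-\tau-\theta)F$. ∎

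The update is given in Figure 1.

> **Step 1.** Compute $u=U[a]$, $w=vC$, $\Delta$, and $\hat\Delta=\Delta+v\operatorname{adj}(B)a$. If $\hat\Delta=0$, report that $\hat B$ is singular and stop.
>
> **Step 2.** If $\hat\Delta(\tau)\ne0$, go to Step 3. Otherwise find $\tau'\in\{0,\dots,2N\}$ with $\Delta(\tau')\hat\Delta(\tau')\ne0$, and compute all $G'_i=U[(t-\tau')^{d_i}e_i]$. Apply Lemma 5.4 with $\theta=\tau'-\tau$, and put $X=\Psi(I-\theta F)^{-1}$. Replace $(\tau,F,G,C,u,w)$ by $(\tau',F',XG',C\Psi^{-1},Xu,w\Psi^{-1})$.
>
> **Step 3.** Put $E=I-uw/(1+wu)$. Apply Lemma 5.3 to $EF=F-u(wF)/(1+wu)$, obtaining $\hat F$ and $\Phi$.
>
> **Step 4.** Return $\tau$, the chain of $\hat F$, $\hat\Delta(\tau)$, $\hat C=C\Phi^{-1}$, and $\hat G=\Phi EG$.

FIG. 1. Update of the compact form.

**THEOREM 5.5.** *Let $B$ be any nonsingular admissible matrix, given with a compact form, and let $\hat B$ be as in (7). In $O((m+\log N)\mu(N))$ operations, the deterministic algorithm of Figure 1 decides whether $\hat B$ is nonsingular and, if so, computes a compact form for it. Any further stored vector $U[a']$ can be converted to $\hat U[a']$ in $O(\mu(N))$ operations.*

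*Proof.* The determinant formula for a rank-one change gives $\hat\Delta=\det\hat B$. If $\hat\Delta\ne0$, then $\Delta\hat\Delta$ has fewer than $2N$ roots, so multipoint evaluation finds $\tau'$. Moreover, $\det(I-\theta F)=\Delta(\tau')/\Delta(\tau)\ne0$. By Lemma 5.4, Step 2 passes to a factorization of $B$ at $\tau'$, with matrices $XU$ and $V\Psi^{-1}$.

At Step 3 we therefore have

$$
1+wu=1+vB(\tau)^{-1}a(\tau)=\hat\Delta(\tau)/\Delta(\tau)\ne0,
$$

and $E=(I+uw)^{-1}$. By (3), $L_{\hat B}=L_B+[a](v\ \ 0)$. Hence

$$
UL_{\hat B}V=I+uw-(t-\tau)F,
$$

and so

$$
(\Phi EU)\,L_{\hat B}\,(V\Phi^{-1})=I-(t-\tau)\hat F.
$$

Step 4 returns the compact form of this factorization.

By Lemma 3.3, Step 1 and the computation of the $G'_i$ meet the stated bound. Lemmas 5.3 and 5.4 are each used at most once. The remaining work applies a bounded number of fast maps to $O(m)$ vectors. A further vector $U[a']$ is multiplied by $X$, if Step 2 changes $\tau$, and then by $\Phi E$. ∎

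To initialize, start from $I$ and bring in the columns of the first basis one at a time. Each is independent of those already brought in, so its expansion in the current basis has a nonzero coefficient on a remaining unit column. Lemma 3.3 finds such a column, and we exchange the two. A final reordering permutes the rows of $C$ and may change the sign of $\Delta$. Initialization thus costs as much as $O(m)$ updates.

**THEOREM 5.6.** *Consider problem (1) with a given feasible basis. In each case below, initialization costs $O(m)$ times the stated bound.*

(a) *Every iteration can be performed deterministically in $O((n+\log N)\mu(N))=\tilde O(nN)$ operations. This includes computing all reduced prices and basic values as exact rational functions.*

(b) *Suppose $A$ is given by a list of its $Z$ nonzero coefficients, and let $\Omega$ be a finite set of real numbers. Every iteration under Bland's rule can be performed in*

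$$
O\bigl((m+\log N)\mu(N)+(n+Z)\log N\bigr)
$$

*operations, using one random element of $\Omega$, with error probability at most $nN^2/|\Omega|$.*

*Proof.* For (a), store $U[a]$ for every column $a$ of $(A\ \ b)$. Once $\Delta$ is known, each entry of $T$ costs $O(\mu(N))$ by Lemma 3.3(c). An iteration needs $O(n)$ entries and $O(n)$ polynomial multiplications. Theorem 5.5 then updates all the stored data.

For (b), maintain only the compact form. Lemma 3.3 gives $\Delta$, any two columns of $T$, and the first row $y$ of $\operatorname{adj}(B)$ in $O((m+\log N)\mu(N))$ operations. It remains to find the signs of the polynomials $T_{1j}=\sum_i y_iA_{ij}$. We use the familiar method of bisection with random fingerprints.

Write $y_i=\sum_l y_{il}t^l$ and $A_{ij}=\sum_l A_{ijl}t^l$. Choose $\xi$ uniformly in $\Omega$. In $O(mN)$ operations, tabulate the powers of $\xi$ below the $N$th and the sums

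$$
Y_i(h)=\sum_{l\ge h}y_{il}\xi^l\qquad(|h|\le N).
$$

For $0\le h<N$, let $p_{jh}$ be the sum of the terms of $T_{1j}$ of degree at least $h$. Then

$$
p_{jh}(\xi)=\sum_{i,l}A_{ijl}\,\xi^l\,Y_i(h-l).
$$

This sum has one term for each nonzero coefficient in column $j$.

With probability at least $1-nN^2/|\Omega|$, no nonzero $p_{jh}$ vanishes at $\xi$. In that event, bisection on $h$ finds $\deg T_{1j}$, or shows that $T_{1j}=0$, with $O(\log N)$ evaluations. If the degree is $h$, the leading coefficient is $\sum_{i,l}A_{ijl}y_{i,h-l}$. Summing the costs over $j$ proves (b). ∎

We now remove the logarithms from the update of a pencil. We use the product form of [5] with periodic refactorization; transformations are also kept implicitly in [2, 9]. Here no linearization is needed, and the preceding lemmas are used with $N=m$.

**THEOREM 5.7.** *Let $B(t)=B_0+tB_1$ be an $m\times m$ pencil, given with a point at which it is nonsingular. Suppose it undergoes any sequence of modifications $B\leftarrow B+(\alpha+t\beta)v$, with constant columns $\alpha,\beta$ and constant rows $v$, that keep $\det B$ nonzero as a polynomial. After $O(m^{2.9})$ initial operations, a factorization*

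$$
UB(t)V=I-(t-\tau)F \tag{11}
$$

*with $F$ in Frobenius form can be maintained deterministically in $O(m^2)$ operations per modification, in the worst case. The matrices $U,V$ are held in product form and can be applied to any row or column in $O(m^2)$ operations. Within the same bound, $cB(t)^{-1}a$ can be computed exactly for any constant row $c$ and column $a$.*

*Proof.* If $B(\tau)$ is nonsingular, then $B(t)=B(\tau)(I-(t-\tau)D)$ with $D=-B(\tau)^{-1}B_1$. Storjohann [17] computes the Frobenius form of any $m\times m$ matrix over a field, together with a similarity transformation, deterministically in $\tilde O(m^\omega)$ operations. With Strassen's exponent, this gives (11) with explicit $U,V$ in $O(m^{2.9})$ operations.

Suppose now that each of $U,V$ is a product of one explicit matrix and $O(r)$ fast maps, where $r=\lceil m^{0.9}\rceil$. Applying it to a vector costs $O(m^2+r\mu(m))=O(m^2)$. The claim about $cB^{-1}a$ follows as in (6).

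For a modification, compute $u=U(\alpha+\tau\beta)$, $u'=U\beta$, and $w=vV$. With $z=t-\tau$,

$$
U\hat BV=I+uw-z(F-u'w).
$$

The determinant of this matrix is

$$
\det(I-zF)\bigl(1+w(I-zF)^{-1}(u+zu')\bigr),
$$

which is computed as in Lemma 3.3. If it vanishes at $z=0$, use Lemma 5.4 to move $\tau$ to a point of $\{0,\dots,2m\}$ where both pencils are nonsingular, and recompute $u,u',w$.

Now $I+uw$ is nonsingular, and $(I+uw)^{-1}(F-u'w)$ is $F$ plus two known terms of rank at most one. Apply Lemma 5.3 to the first term, transform the second by the resulting similarity, and apply the lemma again. This restores (11) in $O(m^2)$ operations and appends a bounded number of fast factors to $U$ and $V$.

To keep the products short, divide the modifications into phases of length $2r$. During the first half of a phase, compute a fresh factorization of the pencil as it stood at the start of the phase, spending $O(m^2)$ operations per modification. During the second half, apply the modifications of the phase to this copy, two at each step. At the end of the phase the copy is current, and it replaces the working factorization. No factorization undergoes more than $4r$ modifications, so all products have $O(r)$ factors. ∎

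Equation (11) yields the block form used in [16]. Write $f_i=s^{k_i}\tilde f_i$ with $\tilde f_i(0)\ne0$. Chinese remaindering gives a fast similarity from $F$ to $F_1\oplus F_0$, where $F_1$ is nonsingular and $F_0$ is nilpotent. The right side of (11) becomes

$$
\begin{pmatrix}I+\tau F_1&0\\0&I+\tau F_0\end{pmatrix}-t\begin{pmatrix}F_1&0\\0&F_0\end{pmatrix}.
$$

The index of the pencil is $\max k_i$. When it is 1, we have $F_0=0$, which is the form of Equation (2) in [16].

## 6. WHEN A SPECIALIZED BASIS IS SINGULAR

For integer data, the operation counts above do not control the lengths of the numbers in the compact form. We therefore work modulo small primes and reconstruct only the entries of (2) that an iteration needs. A basis may, however, become singular modulo some of these primes, and we cannot afford to initialize a new prime whenever this happens. The next lemma avoids the difficulty by factoring a nearby nonsingular matrix, an idea familiar from dynamic rank computation.

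**LEMMA 6.1.** *Let $(A\ \ b)$ be admissible over $K$, with $n\ge m$. Let $B$ consist of $m$ columns of $(A\ \ I)$ with distinct indices, starting from $B=I$ and changing by one column at a time. The matrix $B$ may be singular. Each change can be processed deterministically in $O((n+\log N)\mu(N))$ operations. Within the same bound one can compute $\det B$ and any row or column of $\operatorname{adj}(B)(A\ \ b)$.*

*Proof.* Let $J$ be the set of column indices of $B$. We maintain a second set $S$ of $m$ indices whose matrix $B_S$ is nonsingular. For $B_S$ we store a compact form and the vectors $U[a]$ for all columns $a$ of $(A\ \ I\ \ b)$. By Lemma 3.3 and Theorem 5.5, a row of its tableau, a column of its tableau, and an exchange each meet the stated bound.

The invariant is that the columns in $S\cap J$ span all the columns in $J$ over $K(t)$. Initially $S=J$. We treat a change of $J$ as a deletion followed by an insertion.

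Suppose $j$ is deleted, leaving $J^-$. If $j\notin S$, the invariant persists. Otherwise compute the row of the tableau belonging to $j$. If it has a nonzero entry at some $j'\in J^-\setminus S$, replace $j$ by $j'$ in $S$. Column $j'$ lies in the span of the old $S\cap J$ and has a nonzero coefficient on $j$, so the new $S\cap J^-$ has the same span. If there is no such entry, all columns in $J^-$ already lie in the span of $S\cap J^-$.

Suppose next that $q$ is inserted. If $q\in S$, nothing is needed. Otherwise compute column $q$ of the tableau. If it has a nonzero coefficient on some index in $S\setminus J^-$, replace that index by $q$. If not, column $q$ lies in the span of $S\cap J^-$. In each case the invariant holds.

It follows that $\operatorname{rank}B=|S\cap J|$. If the rank is $m$, then $B$ is a column permutation of $B_S$, and Lemma 3.3 applies. If the rank is at most $m-2$, then $\det B$ and $\operatorname{adj}(B)$ vanish.

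In the remaining case $\det B=0$. Order the columns of $B_S$ to agree with those of $B$ except in one position $l$, and put $y=B_S^{-1}Be_l$. Then $y_l=0$ and $B=B_SY$, where $Y=I+(y-e_l)e_l^{\mathsf T}$. We have

$$
\operatorname{adj}(Y)=y_lI-(y-e_l)e_l^{\mathsf T}=(e_l-y)e_l^{\mathsf T}.
$$

Therefore, for every column $a$,

$$
\operatorname{adj}(B)a=\left(e_l-\frac{\operatorname{adj}(B_S)Be_l}{\det B_S}\right)\bigl(\operatorname{adj}(B_S)a\bigr)_l.
$$

Each required entry is obtained from $\det B_S$ and two tableau entries of $B_S$ by one multiplication and one exact division. ∎

**THEOREM 6.2.** *Suppose the coefficients in (1) are integers of absolute value less than $2^\ell$, where $\ell\ge1$, and a feasible basis is given. Every iteration can be performed deterministically in $\tilde O(mnN\ell)$ bit operations, after an initialization costing $O(m)$ times this bound.*

*Proof.* The sum of the absolute values of the coefficients of a determinant is at most the product of the corresponding sums for its rows. Hence every coefficient of $\Delta$ and $T$, for every basis, has absolute value at most

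$$
(mN2^\ell)^m\le2^h,\qquad h=\lceil m(\ell+2\log_2N)\rceil.
$$

Fix the first $h+2$ primes greater than $2N$. They have $O(\log(Nh))$ bits each, and their product exceeds $2^{h+1}$. Finding them and reducing the data takes $\tilde O(nNh)$ bit operations, by sieving and fast modular reduction [10]. For each prime, maintain the structure of Lemma 6.1. The first basis is reached in $m$ changes.

In an iteration, the modular computations take $\tilde O(nNh)$ bit operations in all. Fast Chinese remaindering recovers each of the $O(nN)$ required integer coefficients in $\tilde O(h)$ bit operations [10]. The two selections use $O(n)$ products of polynomials of degree less than $N$ with $O(h)$-bit coefficients, each costing $\tilde O(Nh)$. Since $h=\tilde O(m\ell)$, the result follows. ∎

For fixed degree the bound is $\tilde O(m^2n\ell)$. This is also the cost of one fraction-free pivot [7] on the tableau of an ordinary linear program, whose $O(mn)$ entries have $\tilde O(m\ell)$ bits each.

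The same lemma handles several parameters $t_1\gg t_2\gg\cdots\gg t_r\gg1$. The sign of a polynomial is then that of its lexicographically leading coefficient.

**THEOREM 6.3.** *Let $r$ be fixed. Suppose the entries in row $i$ of (1) are real polynomials in $t_1,\dots,t_r$ of degree at most $d_i$ in each variable, and a feasible basis is given. Every iteration can be performed deterministically in $\tilde O(nN^r)$ operations, after an initialization costing $O(m)$ times this bound.*

*Proof.* Specialize $(t_2,\dots,t_r)$ at every point of $\{0,\dots,N-1\}^{r-1}$. For each point, maintain the structure of Lemma 6.1 with $t=t_1$. The polynomials in (2) have degree less than $N$ in each variable, so their specializations determine them. Fast evaluation and interpolation, one variable at a time, cost $\tilde O(N^r)$ per polynomial. So does a multiplication, by Kronecker substitution. An iteration needs $O(n)$ interpolations and multiplications, and a bounded number of uses of Lemma 6.1 at each of the $N^{r-1}$ points. ∎
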